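# Exact Fairness in Online Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online correlation clustering, the nodes of a signed graph arrive one at a time, and no protected group may exceed its prescribed share of a non-singleton cluster. Balkanski, Chatzitheodorou and Maggiori (2025) maintain a constant-factor approximation with logarithmic recourse per node, but their clusters may exceed the shares by a factor $1+\rho$. We remove this violation. If the shares are rational with a bounded common denominator and each node belongs to a bounded number of groups, our algorithm is exactly fair and constant-competitive, and it reassigns each node at most $3.42\log_2 n$ times. Neither condition can be dropped, even if any sublinear recourse is allowed. For arbitrary groups and shares at least $a$, we improve the competitive ratio with violation $1+\rho$ from $O(\rho^{-4}a^{-5})$ to $O(\rho^{-1}a^{-1})$, and the recourse from $O(\rho^{-1}a^{-1}\log n)$ to $3.42\log_2 n$. We also give guarantees that do not depend on the shares at all.

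**Keywords:** fairness, correlation clustering, online algorithms, recourse

## 1. Introduction

When a clustering determines how people are treated, limits on the representation of each protected group may be hard requirements. Meeting them online is difficult. One arrival can upset the composition of a cluster, and each repair changes decisions that were already announced.

We study this issue in correlation clustering (Bansal et al., 2004), where the goal is to partition a graph while cutting few edges and enclosing few non-edges. Fair versions were introduced by Ahmadian et al. (2020) and Ahmadi et al. (2020), and Chakraborty et al. (2025) improved their guarantees for disjoint groups. We use the more general constraints of Ahmadian and Negahbani (2023). Nodes may have several colors, and color $i$ may make up at most an $a_i$ fraction of a non-singleton cluster. Their offline algorithm is $\rho$-fair, meaning that it exceeds these fractions by a factor of at most $1+\rho$. Its ratio is $O(1/(\rho a))$, where $a=\min_i a_i$.

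Online, irrevocable decisions force a competitive ratio of $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad et al. (2022) showed that $\Theta(\log n)$ reassignments per node are necessary and sufficient for a constant ratio. More recent work treats metric weights (Davies et al., 2026) and consensus clustering (Azgor et al., 2026), without fairness constraints.

The closest work, and to our knowledge the best result for the fair online problem, is that of Balkanski et al. (2025). Their Theorems 1 and 4 give a $\rho$-fair algorithm with ratio $O(1/(\rho^4a^5))$ and recourse $O(\log n/(\rho a))$. Both bounds diverge as $\rho\to0$, which raises the following question.

*Can a constant-competitive algorithm with logarithmic recourse satisfy the fairness constraints exactly?*

It can, and its recourse need not depend on the constraints.

**Theorem 1** *Suppose that every $a_i$ is a multiple of $1/q$, for an integer $q$, and that every node has at most $\Delta$ of the $l$ colors. There is a deterministic online algorithm that is exactly fair at every step and has recourse at most $2\log_{3/2}n$ per node. Its competitive ratio is $O(q)$ if $\Delta=1$. In general it is $O\big((2Lq+1)^{2L+2}\big)$, where $L=\min\{l,2q\Delta\}$. The algorithm runs in polynomial time if $\Delta=1$ or $L$ is constant.*

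Without any assumption on the colors, we improve both bounds of Balkanski et al.

**Theorem 2** *For arbitrary colors, $a_i\in(0,1]$ and $\rho\in(0,1]$, there are deterministic $\rho$-fair online algorithms with the following guarantees. All hidden constants are absolute.*

| | Competitive ratio | Recourse per node | Polynomial time |
|---|---|---|---|
| (a) | $O(1/(\rho a))$ | $2\log_{3/2}n$ | yes |
| (b) | $O(1/\rho^2)$ | $O(\log n/\rho)$ | yes |
| (c) | $O(1/\rho)$ | $O(\log n/\rho)$ | if $\Delta=1$ or $l$ is constant |

Part (a) matches, up to a constant factor, the offline ratio of Ahmadian and Negahbani. Parts (b) and (c) remain constant-competitive when the $a_i$ tend to zero with $n$. We complement these results with lower bounds.

**Theorem 3** *Consider a deterministic online algorithm with recourse $o(n)$ per node.*

1. *If it is fair, its ratio is at least $(q-1)/10$ for two disjoint colors whose parameters are suitable multiples of $1/q$, for any $q\ge3$.*
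2. *If it is $\rho$-fair with $0<\rho<1/2$, its ratio is at least $(1/\rho-1)/10$ for two disjoint colors with suitable $a_i\geq 2/3$.*
3. *If it is fair, its ratio is unbounded for three disjoint colors with parameters $\alpha,1-\alpha,1$, for any irrational $\alpha\in(0,1)$.*
4. *If it is fair, its ratio is at least $2^h/10$ when all $a_i=1/2$ and $\Delta=2h+1\ge3$.*

Thus neither hypothesis of Theorem 1 can be dropped, and an exponential dependence on $\Delta$ is unavoidable. The ratio $O(q)$ for disjoint colors is optimal, as is the ratio in Theorem 2(c). We do not determine the optimal ratio for exact fairness with overlapping colors, or whether the factor $1/\rho$ in the recourse of (b) and (c) is needed. We make no attempt to optimize constants.

**Technical overview.** Like Cohen-Addad et al. (2022) and Balkanski et al. (2025), we compute a dense offline clustering at each step and charge reassignments to multiplicative growth. Their stabilization procedures are replaced here by a system of *pools*. A node only moves to pools of higher level, and a pool at most doubles during its life. Moreover, the current optimum pays for all nodes that have ever left a pool still in use.

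This reduces the problem to maintaining a fair subset of one set under insertions and deletions. We never evict a node to accommodate an insertion. After a deletion we evict a bounded number of nodes and never readmit them to that pool's fair subset. The key extension lemma shows that such commitments are harmless: *every* fair subset of a nearly fair set extends to a fair subset that omits few nodes. Its proof adapts the Steinitz-lemma technique from integer programming (Eisenbrand and Weismantel, 2018; Eisenbrand et al., 2018).

## 2. Problem Statement and Preliminaries

**Correlation clustering.** The positive pairs form a graph $G=(V,E)$ on $n$ nodes. The cost of a partition $\mathcal C$ is the number of edges between clusters plus the number of non-edges inside clusters. The neighborhood $N(u)$ includes $u$. If $\mathcal C(u)$ denotes the cluster of $u$, then
$$\sum_u|N(u)\triangle\mathcal C(u)|=2\operatorname{cost}(\mathcal C).\tag{1}$$

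**Fairness.** The color classes $V_1,\dots,V_l$ cover $V$ and have parameters $a_i\in(0,1]$. A set $K$ is *$\rho$-balanced* if $|K\cap V_i|\le(1+\rho)a_i|K|$ for all $i$. A clustering is *$\rho$-fair* if each cluster is a singleton or is $\rho$-balanced. For $\rho=0$ we say *balanced* and *fair*. The empty set is balanced.

The analysis uses
$$\operatorname{dist}(U)=\min\{|U\triangle K|:K\subseteq V\text{ balanced}\},$$
which changes by at most one when a node is added to or removed from $U$. For balanced $K$ we have $|U\cap V_i|\le a_i(|U|+|K\setminus U|)+|U\setminus K|$. Hence
$$|U\cap V_i|\le a_i|U|+\operatorname{dist}(U)\quad\text{for all }i.\tag{2}$$

**Online arrival.** The parameters are known in advance. At step $t$ one node arrives with its colors and its edges to earlier nodes. We write $G_t$ for the current graph and $N_t(u)$ for neighborhoods in it. The optimal and optimal fair clusterings of $G_t$ are $\mathcal O_t$ and $\mathcal O_t^{fair}$. The number of edges of $G_t$ that leave a set $A$ is $\partial A$.

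**Competitive ratio.** An algorithm is $c$-competitive if its outputs satisfy $\operatorname{cost}(\mathcal C_t)\le c\cdot\operatorname{cost}(\mathcal O^{fair}_t)$ at every step of every instance.

**Recourse.** The algorithm announces a label for each node, and nodes with equal labels form a cluster. Its recourse is the maximum number of label changes of any node. Balkanski et al. allow the labels to be chosen separately for each node's count, so our upper bounds also hold under their definition. Our lower bounds concern the announced labels.

## 3. The Algorithm

Subsection 3.1 describes the offline clustering computed at each step. Subsection 3.2 turns these clusterings into pools. Subsection 3.3 gives the subroutines that select a fair cluster inside a pool.

### 3.1. The Clean Algorithm

A clustering of $G_t$ is *clean* if $|N_t(u)\triangle A|\le|A|/10$ for every non-singleton cluster $A$ and every $u\in A$. The next lemma is a version of the cleaning argument of Bansal et al. (2004). Appendix A gives a proof.

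**Lemma 4** *A deterministic polynomial-time algorithm CLEAN computes a clean clustering $\mathcal A_t$ of $G_t$ with $\operatorname{cost}(\mathcal A_t)=O(\operatorname{cost}(\mathcal O_t))$.*

### 3.2. The Algorithm Skeleton

We maintain disjoint sets called *pools*. A new node belongs to no pool. The set with which a pool is opened is its *core*, and the core never changes. The *level* of a set $A$ is $\lfloor\log_{3/2}|A|\rfloor$, and the level of a pool is that of its core. Each pool $P$ runs its own copy of a *selector*, which maintains a subset $F_P\subseteq P$.

---

**Algorithm 1** The POOLS algorithm, step $t$

1. Compute $\mathcal A_t\leftarrow\mathrm{CLEAN}(G_t)$.
2. For each non-singleton $A\in\mathcal A_t$, in any order:
   - If $A$ meets a pool whose level is at least that of $A$, let $P$ be a pool of highest level that meets $A$. Otherwise open a new pool $P$ with core $A$.
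   - Move all nodes of $A$ into $P$, deleting them from any other pool. We say that $P$ *absorbs* $A$.
   - Report the insertions and deletions, one at a time, to the affected selectors. A new selector starts from the whole core.
3. Give the nodes of each $F_P$ a label reserved for $P$. Give every other node a label reserved for that node. Output the resulting clustering $\mathcal C_t$.

---

For a fixed pool $P$, let $S$ be its core, $s=|S|$ and $F=F_P$. Let $\widehat P$ be the set of all nodes that have belonged to $P$ so far, and put
$$D=|\widehat P\setminus P|,\qquad d=\operatorname{dist}(\widehat P).$$
An *update* is the opening of the pool, an insertion or a deletion. A selector has *entry count* $r$ if each node enters $F$ at most $r$ times. It has *loss* $\kappa\ge1$ if, after every update,
$$|\widehat P\setminus F|\le\kappa\,(d+D).$$

### 3.3. The Subroutines

**EXACT** is the selector for Theorem 1. For a balanced set $F\subseteq U$, let $\mathrm{EXTEND}(F,U)$ be a largest balanced set $F'$ with $F\subseteq F'\subseteq U$ and $|F'|\ge|U|/2$. If there is no such set, let it be $F$. The selector keeps a set $U$ of eligible nodes, with $F\subseteq U\subseteq P$.

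---

**Algorithm 2** The EXACT subroutine

- On opening, set $U\leftarrow S$ and $F\leftarrow\emptyset$.
- On insertion of $v$, add $v$ to $U$.
- On deletion of $v$, remove $v$ from $U$. If $v\in F$:
  - compute $F'\leftarrow\mathrm{EXTEND}(\emptyset,F\setminus\{v\})$;
  - *retire* the nodes of $F\setminus(F'\cup\{v\})$ by removing them from $U$;
  - set $F\leftarrow F'$.
- At the end of every update, set $F\leftarrow\mathrm{EXTEND}(F,U)$.

---

**LAZY** is the selector for Theorem 2(a). Let $Q$ be the most recent value of $\widehat P$ that was $\rho/2$-balanced, or $\emptyset$ if there was none. Set $F=Q\cap P$ if $D\le\rho s/4$, and $F=\emptyset$ otherwise. The use of a gap between $\rho/2$ and $\rho$ comes from Balkanski et al.

**TRIM** is the selector for Theorem 2(b). Let $\delta=\rho/6$. An *epoch* begins when the pool is opened and whenever an insertion makes $|\widehat P|>(1+\delta)m$. At the beginning of an epoch, set
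$$m\leftarrow|\widehat P|,\qquad Y\leftarrow\widehat P,\qquad b_i\leftarrow(1+2\delta)a_im.$$
Nodes inserted later in the epoch are added to $Y$. After every update:

1. While some color has $|Y\cap V_i|>(1+\delta)b_i$, remove the whole batch $Y\cap V_i$ from $Y$.
2. Let $z=|\widehat P\setminus(Y\cap P)|$. Set $F=Y\cap P$ if $z\le\delta m$, and $F=\emptyset$ otherwise.

The first step is a local-ratio rule in the style of Bar-Yehuda and Even (1985).

**TRIM⁺** is the selector for Theorem 2(c). At the beginning of an epoch it also computes a largest $Z\subseteq\widehat P$ with $|Z\cap V_i|\le b_i$ for all $i$. It sets $F=Z\cap P$ whenever $z>\delta m$ and $|Z\cap P|\ge(1-\delta)m$. In all other cases it follows TRIM.

## 4. Analysis of the Recourse

This section bounds the recourse and verifies fairness.

**Theorem 5** *With a selector of entry count $r$, Algorithm 1 has recourse at most $2r\log_{3/2}n$.*

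The proof rests on the following description of the pools, which Section 5 also uses.

**Lemma 6** *Every pool $P$ satisfies the following throughout the execution.*

1. *Every $u\in\widehat P$ has $|S\setminus N_t(u)|\le0.4s$.*
2. *When $P$ absorbs $A$, we have $|A|<1.5s$, $|A\cap S|>0.75s$ and $|\widehat P\setminus A|\le\partial A/(0.35s)$.*
3. *$|\widehat P|\le2s$.*
4. *A node that leaves $P$ moves to a pool of strictly higher level. In particular, it never returns.*

**Lemma 7** *EXACT keeps $F$ balanced, and the other selectors keep it $\rho$-balanced. EXACT and LAZY have entry count $1$. TRIM and TRIM⁺ have entry count $O(1/\rho)$.*

We first derive the theorem and then prove the lemmas.

**Proof of Theorem 5.** Pool levels are integers between $1$ and $\log_{3/2}n$. By Lemma 6(4), a node belongs to at most $\log_{3/2}n$ pools over time. Its label changes only if it enters or leaves some $F_P$, which happens at most $2r$ times per pool. ∎

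**Proof of Lemma 6.** Once $S$ and $u$ have arrived, the set $S\setminus N_t(u)$ no longer changes. The core was a cluster of a clean clustering, so $|S\setminus N_t(w)|\le0.1s$ for all $w\in S$. In particular, part 1 holds when $P$ is opened.

Suppose that part 1 holds at some moment of step $t$. Let $A\in\mathcal A_t$ be a non-singleton cluster that meets $P$ and whose level is at most that of $P$. The level condition gives $|A|<1.5s$. For $u\in A\cap P$,
$$|S\setminus A|\le|S\setminus N_t(u)|+|N_t(u)\setminus A|<0.4s+0.15s<s.$$
So there is a node $w\in S\cap A$. Repeating the estimate with $w$ in place of $u$ gives
$$|S\setminus A|<0.1s+0.15s=0.25s.\tag{3}$$
Every $v\in A$ then has $|S\setminus N_t(v)|\le|S\setminus A|+|A\setminus N_t(v)|<0.4s$. Thus absorbing $A$ preserves part 1. By induction, part 1 always holds, and so does (3) for every such $A$.

Parts 2 and 3 are trivial when $P$ is opened. At a later absorption, we have just proved the first two claims of part 2. By part 1 and (3), each $u\in\widehat P\setminus A$ has at least $0.35s$ neighbors in $S\cap A$, which gives the third claim. Each node of $S\cap A$ has at most $0.15s$ neighbors outside $A$. Therefore $|\widehat P\setminus A|\le0.15s^2/(0.35s)<s/2$, and $|\widehat P|<2s$. Since $\widehat P$ grows only at absorptions, part 3 follows.

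For part 4, the algorithm never moves a node to a lower level, and a move to a new pool strictly raises its level. It follows that distinct pools of the same level have disjoint cores. Suppose that processing $A$ moves a node between two pools of the same level $j$, with cores $S$ and $S'$. Both pools meet $A$, and $A$ has level at most $j$. Applying (3) to both gives
$$|A|>0.75(|S|+|S'|)\ge(3/2)^{j+1},$$
a contradiction. ∎

**Proof of Lemma 7.** By Lemma 6(4), deleted nodes are never reinserted.

*EXACT.* The set $F$ is balanced by the definition of EXTEND. A node that leaves $F$ also leaves $U$, and never reenters $U$.

*LAZY.* Both $Q$ and $D$ only grow, so a node that leaves $F$ never returns. If $F\ne\emptyset$, then $|Q|\ge s$ and $|F|\ge(1-\rho/4)|Q|$. Hence $F$ is $\rho$-balanced, because $1+\rho/2\le(1+\rho)(1-\rho/4)$ for $\rho\le1$.

*TRIM and TRIM⁺.* A nonempty $F$ has at least $(1-\delta)m$ nodes, of which at most $(1+\delta)(1+2\delta)a_im$ have color $i$. It is $\rho$-balanced because $(1+\delta)(1+2\delta)\le(1+6\delta)(1-\delta)$ for $\delta\le1/4$.

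Within an epoch, the set $\widehat P\setminus(Y\cap P)$ only grows and $Z\cap P$ only shrinks. So a node enters $F$ at most twice per epoch. The value of $m$ stays in $[s,2s]$ and grows by a factor of more than $1+\delta$ between epochs. Hence there are at most $1+1/\delta$ epochs. ∎

## 5. Analysis of the Competitive Ratio

We show that the competitive ratio is linear in the loss of the selector.

**Theorem 8** *With a selector of loss $\kappa$, Algorithm 1 satisfies*
$$\operatorname{cost}(\mathcal C_t)\le(15+24\kappa)\operatorname{cost}(\mathcal A_t)+4\kappa\operatorname{cost}(\mathcal O_t^{fair}).$$
*In particular, it is $O(\kappa)$-competitive.*

**Lemma 9** *Under the hypotheses of Theorem 1, let $H=(2Lq+1)^{L+1}$. EXACT has loss $(H+1)^2$, and it runs in polynomial time for constant $L$.*

**Lemma 10** *Under the hypotheses of Theorem 1 with $\Delta=1$, EXACT has loss $52q$ and runs in polynomial time.*

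**Lemma 11** *LAZY, TRIM and TRIM⁺ have losses $8/(\rho a)$, $144/\rho^2$ and $24/\rho$, respectively. Their running times are as stated in Theorem 2.*

Theorem 1 follows from Theorems 5 and 8 with Lemmas 7, 9 and 10. Theorem 2 follows from the same theorems with Lemmas 7 and 11. We prove Theorem 8 and Lemma 9 here. Lemmas 10 and 11 are proved in Appendices B and C.

**Proof of Theorem 8.** We count the pairs on which $\mathcal C_t$ and $\mathcal A_t$ differ. At the end of step $t$, each non-singleton $A\in\mathcal A_t$ lies in the pool that absorbed it. Distinct such clusters lie in distinct pools, since each contains more than half of its pool's core. We also have $\sum_{A\in\mathcal A_t}\partial A\le2\operatorname{cost}(\mathcal A_t)$.

*Pairs joined only by $\mathcal C_t$.* Such a pair lies in one pool $P$, so it has an endpoint $u$ that is a singleton of $\mathcal A_t$. By Lemma 6(1), $|N_t(u)|\ge0.6s>1$. Hence $\partial\{u\}\ge|N_t(u)|/2\ge0.3s$, and $|P|\le2s\le7\,\partial\{u\}$. There are therefore at most $14\operatorname{cost}(\mathcal A_t)$ such pairs.

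*Pairs joined only by $\mathcal A_t$.* Let $P$ be the pool that absorbed $A$. The number of such pairs in $A$ is at most
$$\begin{aligned}|A|\,|A\setminus F_P|&\le\kappa|A|\big(\operatorname{dist}(\widehat P)+|\widehat P\setminus P|\big)\\&\le\kappa|A|\big(\operatorname{dist}(A)+2|\widehat P\setminus A|\big)\\&\le\kappa\big(|A|\operatorname{dist}(A)+10\,\partial A\big).\end{aligned}$$
The second inequality uses $A\subseteq P\subseteq\widehat P$, and the third uses Lemma 6(2).

We bound the distance terms by the triangle inequality, as in reductions to closest fair clustering (Chakraborty et al., 2025). Let $u\in A$, and let $O_u$ be its cluster in $\mathcal O_t^{fair}$. If $O_u$ is balanced, then $\operatorname{dist}(A)\le|A\triangle O_u|$. Otherwise $O_u=\{u\}$, and $\operatorname{dist}(A)\le|A|\le2|A\triangle O_u|$. By (1),
$$\sum_{|A|>1}|A|\operatorname{dist}(A)\le2\sum_u|\mathcal A_t(u)\triangle O_u|\le4\operatorname{cost}(\mathcal A_t)+4\operatorname{cost}(\mathcal O_t^{fair}).$$
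Adding both counts to $\operatorname{cost}(\mathcal A_t)$ proves the inequality. The competitive ratio follows from Lemma 4 and $\operatorname{cost}(\mathcal O_t)\le\operatorname{cost}(\mathcal O_t^{fair})$. ∎

For Lemma 9 we use the Steinitz lemma in the following form (Grinberg and Sevastyanov, 1980). *Vectors in $\mathbb R^k$ that sum to zero and have $\ell_\infty$-norm at most $q$ can be ordered so that every prefix sum has $\ell_\infty$-norm at most $kq$.*

**Lemma 12 (Extension)** *Under the hypotheses of Theorem 1, every balanced $F\subseteq U$ satisfies*
$$|U\setminus\mathrm{EXTEND}(F,U)|\le H\operatorname{dist}(U).$$
*For constant $L$, EXTEND is computable in polynomial time.*

**Proof** Call color $i$ *heavy* if $|U\cap V_i|>|U|/(2q)$, and let $I$ be the set of heavy colors. Each node has at most $\Delta$ colors, so $|I|\le L$. Since $a_i\ge1/q$, a subset of $U$ with at least $|U|/2$ nodes is balanced if and only if it satisfies the heavy constraints.

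Let $W=U\setminus F$. We can compute EXTEND by dynamic programming over the at most $(n+1)^{L+1}$ vectors $(|T|,(|T\cap V_i|)_{i\in I})$ attained by sets $T\subseteq W$.

If $I=\emptyset$, then $U$ is balanced and is returned. Otherwise, for $T\subseteq U$ define $w(T)\in\mathbb Z^I$ by
$$w(T)_i=q|T\cap V_i|-qa_i|T|.$$
The map $w$ is additive over disjoint sets, $\|w(\{v\})\|_\infty\le q$, and $w(F)\le0$. Put $\gamma_i=\max\{w(U)_i,0\}$ and $\beta_i=w(W)_i-\gamma_i$. Using (2) for the first inequality, we have
$$\gamma_i\le q\operatorname{dist}(U),\qquad\beta_i\le-w(F)_i.$$
Let $\mathbf e_i$ be the $i$th unit vector. Form a list consisting of

- the vector $w(\{v\})$ for each $v\in W$;
- $|\beta_i|$ copies of $-\operatorname{sign}(\beta_i)\mathbf e_i$ for each $i\in I$;
- $\gamma_i$ *marked* copies of $-\mathbf e_i$ for each $i\in I$.

The list sums to zero. Partition it into minimal nonempty zero-sum groups, and order each group by the Steinitz lemma. By minimality, the nonempty prefixes of a group have distinct sums. These sums are integer points of norm at most $Lq$, so each group has at most $(2Lq+1)^L$ members.

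Let $T\subseteq W$ consist of the nodes whose groups contain no marked vector. There are at most $Lq\operatorname{dist}(U)$ marked vectors, so
$$|W\setminus T|\le Lq(2Lq+1)^L\operatorname{dist}(U)\le H\operatorname{dist}(U)/2.$$
The groups without marked vectors sum to zero, so $w(T)$ is cancelled by vectors of the second kind alone. Hence
$$w(T)_i\le\max\{\beta_i,0\}\le-w(F)_i,$$
and $F\cup T$ satisfies all heavy constraints.

If $H\operatorname{dist}(U)>|U|$, the lemma is trivial. Otherwise $|F\cup T|\ge|U|/2$. Then $F\cup T$ is balanced, and EXTEND returns a set at least as large. ∎

**Proof of Lemma 9.** When $v\in F$ is deleted, $\operatorname{dist}(F\setminus\{v\})\le1$. By Lemma 12, at most $H$ nodes are retired. Thus $|\widehat P\setminus U|\le(H+1)D$ and $\operatorname{dist}(U)\le d+(H+1)D$. Applying Lemma 12 to the call that ends the update gives
$$|\widehat P\setminus F|\le(H+1)D+H\big(d+(H+1)D\big)\le(H+1)^2(d+D).$$
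The running time also follows from Lemma 12. ∎

## 6. Lower Bounds

All parts of Theorem 3 come from one construction. For $k\ge2$ and $\rho\ge0$, a *$(k,\rho)$-gadget* specifies fairness parameters, the colors of a *block* of $k$ nodes, and the colors of a *helper* node. It must satisfy two conditions:

- (G1) The block is balanced together with one helper, and also together with two helpers.
- (G2) No nonempty set consisting only of copies of block nodes is $\rho$-balanced.

**Lemma 13** *Given a $(k,\rho)$-gadget, every $\rho$-fair algorithm with competitive ratio less than $k/10$ has recourse at least $R=\lfloor(n-1)/(k+1)\rfloor-1$.*

**Proof of Theorem 3.** By Lemma 13, it suffices to construct gadgets.

*Parts 1 and 2.* Let $a_1=k/(k+1)$ and $a_2=1$. Block nodes have color 1 and helpers have color 2. Then (G1) holds, and (G2) holds whenever $\rho<1/k$. Take $k=q-1$ for part 1 and $k=\lceil1/\rho\rceil-1$ for part 2.

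*Part 3.* For any $k\geq2$, let the block have $\lfloor\alpha(k+1)\rfloor$ nodes of color 1 and $\lfloor(1-\alpha)(k+1)\rfloor$ nodes of color 2. These numbers sum to $k$. Helpers have color 3, so (G1) holds. A nonempty balanced set $C$ without helpers would satisfy $|C\cap V_1|=\alpha|C|$, which is impossible. As $k$ is arbitrary, the ratio is unbounded.

*Part 4.* Helpers have a color of their own. A block node is a vector in $\{\pm1\}^{2h+1}$, and each coordinate gives it one of two colors according to its sign. All parameters are $1/2$. Then (G1) holds if the sum of the block has $\ell_\infty$-norm at most 1. A set without helpers is balanced only if its vectors sum to zero, so (G2) holds if the distinct block vectors are linearly independent.

For $x$ indexed by $\{1,\dots,h\}\times\{1,2\}$, define
$$(Mx)_{1,b}=x_{1,b},\qquad(Mx)_{j,b}=x_{j,b}+x_{j-1,1}+x_{j-1,2}\quad(j>1).$$
The matrix $M$ has entries in $\{0,1\}$ and is triangular with unit diagonal. With one more variable $x_0$, define
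$$B(x_0,x)=(\sigma,\ \sigma\mathbf 1-2Mx),\qquad\sigma=x_0+\sum_{j,b}x_{j,b}.$$
The matrix $B$ has entries $\pm1$, and it is nonsingular because $M$ is.

Take $x_{j,b}=(-2)^{j-1}$ and choose the integer $x_0$ so that $\sigma=1$. Then $Mx$ has entries in $\{0,1\}$, so $B(x_0,x)$ has entries $\pm1$. For each column $y$ of $B$ with coefficient $\xi$ in $(x_0,x)$, put $|\xi|$ copies of $\operatorname{sign}(\xi)y$ in the block. The block sums to $B(x_0,x)$, its distinct vectors are independent, and its size is at least $2^h$. ∎

**Proof of Lemma 13.** The graph is a disjoint union of cliques. The first clique consists of a block and two helpers $u,v$. In each of $R$ rounds, a block arrives as a new clique, and then one helper joins that clique.

Before the first round and after every round, the fair optimum costs zero by (G1). So the algorithm must put $u$ and $v$ together at these times.

Now consider round $j$ just before its helper arrives. There are $j+1$ blocks and $j+1$ helpers. Moving $v$ to the newest block gives a fair clustering of cost $2k+1\le5k/2$. The algorithm therefore pays less than $k^2/4$.

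Each block must have more than half of its nodes in one cluster, since otherwise at least $k^2/4$ of its edges are cut. These clusters are distinct, since a cluster holding the majorities of two blocks encloses more than $k^2/4$ non-edges. Each of the $j+1$ clusters has at least two nodes, so it contains a helper by (G2). Hence all helpers lie in different clusters, and $u$ and $v$ are apart.

The pair thus switches between together and apart at least $2R$ times. Every switch changes the label of $u$ or of $v$. ∎

## Appendix A. Computing a Clean Clustering

**Proof of Lemma 4.** Start from the clustering $\mathcal B$ given by the deterministic polynomial-time 4-approximation of Charikar et al. (2005). Call a node $u\in C\in\mathcal B$ *bad* if $|N_t(u)\triangle C|>|C|/21$, and let $b$ be the number of bad nodes of $C$. If $b>|C|/21$, split $C$ into singletons. Otherwise make only its bad nodes singletons.

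In the second case, the remainder $A$ has at least $20|C|/21$ nodes, and each $u\in A$ satisfies $|N_t(u)\triangle A|\le2|C|/21\le|A|/10$. So the result is clean.

In both cases, the number of pairs of $C$ that become separated is at most
$$\frac{21}{2}\,b|C|\le\frac{441}{2}\sum_{u\in C}|N_t(u)\triangle C|.$$
By (1), the new cost is at most $442\operatorname{cost}(\mathcal B)$. ∎

## Appendix B. The Loss for Disjoint Colors

Throughout this appendix $\Delta=1$. The proof of Lemma 9 pays the factor $H$ twice: a deletion retires nodes, and each retired node may keep others out of $F$. For disjoint colors we avoid this by showing that every color loses only a small *fraction* of its nodes to retirement. We need an extension lemma that allows for such proportional losses.

**Lemma 14** *Let $K$ be balanced and $\lambda\in[0,1]$. Suppose that*
$$\sum_i\max\{\lambda|K\cap V_i|-|U\cap V_i|,\,0\}\le e.$$
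*Then every balanced $F\subseteq U$ is contained in a balanced subset of $U$ with more than $\lambda|K|-q(e+1)$ nodes.*

**Proof** For $x\ge0$, let $g(x)=\sum_i\min\{|U\cap V_i|,a_ix\}-x$. This function is concave and piecewise linear, its slopes are multiples of $1/q$, and $g(0)=0$. At $x_0=\lambda|K|$ we have $a_ix_0\ge\lambda|K\cap V_i|$, so $g(x_0)\ge-e$.

Let $m$ be the largest multiple of $q$ that is at most $x_0-qe$. It suffices to find a set with at least $m$ nodes. If $m\le|F|$, take $F$.

Otherwise $m>0$. If $g(m)<0$, then by concavity all slopes to the right of $m$ are negative, and hence at most $-1/q$. This would give $g(x_0)<-e$. So $g(m)\ge0$. From $U$, choose $\min\{|U\cap V_i|,a_im\}$ nodes of each color $i$, including those of $F$. This is possible because $a_im$ is an integer and is at least $|F\cap V_i|$. The chosen set has at least $m$ nodes, so it is balanced. ∎

**Proof of Lemma 10.** For an integer $m\ge|F|$, a balanced $F$ extends to a balanced $m$-subset of $U$ exactly when $\sum_i\min\{|U\cap V_i|,\lfloor a_im\rfloor\}\ge m$. Trying every $m$ computes EXTEND in polynomial time.

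Fix an update. Let $d$, $D$ and $\widehat P$ have their values after it, and let $e=d+D$. If $e=0$, then $U=\widehat P$ is balanced and $F=\widehat P$. If $qD>s/16$, then $|\widehat P|\le2s<32qD$. So assume $e\ge1$ and $qD\le s/16$.

*Each deletion so far removed at most $2q$ nodes from $U$.* We argue by induction. While the claim holds, $|U|\ge s-2qD$. When $F$ first becomes nonempty it has at least $|U|/2$ nodes, and any node that leaves $F$ also leaves $U$. From then on,
$$|F|\ge(s-2qD)/2-2qD\ge s/4.\tag{4}$$
Consider the next deletion, of a node $v$. If $v\notin F$, at most one node is removed. Otherwise $m=|F|\ge s/4\ge4q$, because $D\ge1$. Apply Lemma 14 to $F\setminus\{v\}$, with $K=F$, $\lambda=1$ and total shortfall 1. It gives a balanced subset with more than $m-2q\ge m/2$ nodes. So the set $F'$ in Algorithm 2 has size $m'>m-2q$. This completes the induction, and (4) also gives $m'\ge s/4$.

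*Each color loses a small fraction to retirement.* Suppose that the deletion above retires a node $u$ of color $i$. By the maximality of $F'$, the set $F'\cup\{u\}$ is not balanced. It can only violate constraint $i$, so
$$|F'\cap V_i|+1>a_im'.$$
It follows that $|\widehat P\cap V_i|>a_is/4$. It also follows that this deletion retires at most
$$a_im-|F'\cap V_i|<2qa_i+1\le3qa_i$$
nodes of color $i$. Over all deletions, at most $\theta|\widehat P\cap V_i|$ nodes of color $i$ are therefore retired, where $\theta=12qD/s\le3/4$.

*Conclusion.* Let $K$ be balanced with $|K\triangle\widehat P|=d$, and let $\lambda=1-\theta$. For each color,
$$\lambda|K\cap V_i|-|U\cap V_i|\le|(K\setminus\widehat P)\cap V_i|+|(\widehat P\setminus P)\cap V_i|.$$
The right-hand sides sum to at most $e$. By Lemma 14, the set passed to the last call of EXTEND has a balanced extension $F^*\subseteq U$ with
$$|\widehat P|-|F^*|\le\theta|\widehat P|+d+q(e+1)\le24qD+d+2qe\le26qe.$$
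If $|F^*|\ge|U|/2$, that call returns a set at least as large as $F^*$. Otherwise $|\widehat P|\le2(|\widehat P|-|F^*|)\le52qe$. ∎

## Appendix C. The Loss for Arbitrary Colors

**Proof of Lemma 11.** Let $e=d+D$.

*LAZY.* If $D>\rho s/4$, then $|\widehat P|\le2s<8D/\rho$. If $D\le\rho s/4$ and $Q=\widehat P$, then $|\widehat P\setminus F|=D$. In the remaining case $\widehat P$ is not $\rho/2$-balanced, and (2) gives $|\widehat P|<2d/(\rho a)$.

*TRIM.* If $e>\delta m$, then $|\widehat P|\le2m<2e/\delta$. So assume $e\le\delta m$, and let $K$ be balanced with $|K\triangle\widehat P|=d$. Then $|K|\le(1+2\delta)m$, so $|K\cap V_i|\le b_i$ for all $i$.

A batch $B\subseteq V_i$ removed during the current epoch has more than $(1+\delta)b_i$ nodes. Therefore
$$|B\setminus K|\ge|B|-b_i\ge\frac{\delta}{1+\delta}|B|\ge\frac\delta2|B|.$$
These batches partition $\widehat P\setminus Y$. Hence $|\widehat P\setminus Y|\le2d/\delta$ and $z\le2e/\delta$. If $z\le\delta m$, then $|\widehat P\setminus F|=z$. Otherwise
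$$|\widehat P|\le2m<2z/\delta\le4e/\delta^2=144e/\rho^2.$$

*TRIM⁺.* Only the last case, $e\le\delta m<z$, changes. The nodes of $K$ that were in $\widehat P$ at the beginning of the epoch form a candidate for $Z$, so $|Z|\ge m-d$. Thus $|Z\cap P|\ge m-e\ge(1-\delta)m$, and $F=Z\cap P$. We obtain
$$|\widehat P\setminus F|\le2\delta m<2z\le4e/\delta=24e/\rho.$$

All steps other than the computation of $Z$ take polynomial time. If $\Delta=1$, the set $Z$ can be chosen color by color. If $l$ is constant, it can be found by dynamic programming over its size and color counts. ∎
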